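# Generalization of Expressive GNNs: What Does the Proof Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maskey, Paolino, Jogl, Kutyniok and Lutzeyer bound the generalization gap of expressive graph neural networks by a complexity term plus a multiple of the distance between training and test graphs. We give a short, self-contained proof of their theorem. The weights at which the bound could fail have tiny Gaussian measure, while a small ball around any rescaled classifier has larger measure. One good point in that ball yields the result. The only probabilistic tools are the inequalities of Hoeffding and Markov. As in the original proof, the training set must be large enough. We show that this proviso is necessary and that, for sum pooling, the required size can be chosen independently of the train–test distance.

## 1 Introduction

Expressive graph neural networks (GNNs) separate more graphs than plain message passing does, but they do not always predict better. Maskey et al. (2026) account for this with a generalization bound for fixed training and test sets, their Theorem 4.1. The bound has a complexity part that decays with the training set size $N$, and a structural part proportional to a Tree Mover's Distance between the two sets.

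Its proof has many components. It uses a Lipschitz estimate in the Tree Mover's Distance, a non-i.i.d. PAC-Bayes theorem and its derandomization, an exponential moment bound, a tail bound for Gaussian matrices, a long perturbation recursion, and a covering argument. We ask two questions:

1. Which of these components does the theorem need?
2. Which of its hypotheses can be relaxed?

Our starting point is a comparison of two exponents. The theorem's standing assumption says that a certain exceptional set of weights has Gaussian measure at most $e^{-N^{2\alpha}}$. The same Gaussian has variance of order $N^{-\alpha}$, so it gives every fixed ball measure at least $e^{-O(N^{\alpha})}$. The exceptional set is therefore too small to cover a ball.

### 1.1 Our Contribution

We turn this comparison into a complete proof (Theorem 3.2 and Appendix A). One obstacle is that the assumption concerns only networks with a large weight matrix. We remove it by scaling up the last layer, which preserves the predictions and cannot increase the training margin loss. Of the components listed above, only a perturbation estimate remains, and it takes one paragraph.

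Section 4 answers the second question and is not needed for the main proof. It makes the sample size requirement uniform in the train–test distance and shows by examples that the provisos of the theorem are necessary.

### 1.2 Related Work

**Generalization in GNNs.** Liao et al. (2021) extend the PAC-Bayes margin analysis of Neyshabur et al. (2018) to i.i.d. graph classification. Ma et al. (2021) treat fixed sets of training and test nodes and introduce the concentration assumption used here. Maskey et al. (2026) adapt their argument to graph-level tasks and trainable encoders, using the Tree Mover's Distance of Chuang and Jegelka (2022). Park et al. (2026) obtain optimal transport bounds in a different setting, where the train–test split is random.

**Volume arguments.** Bounding generalization through the volume of a ball of weights goes back to Shawe-Taylor and Williamson (1997). Controlling the prior measure of the bad hypotheses by exchanging two expectations is an idea found in McAllester (1999) and Blanchard and Fleuret (2007). The comparison of margin losses of nearby classifiers is standard and also appears in the original proof. Our lower bound for a shifted Gaussian ball is classical. Perturbing one layer at a time is also a known device; see Long and Sedghi (2020).

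**Comparison with prior work.** The closest arguments are those of Maskey et al. (2026) and Ma et al. (2021), and we know of no other proof of the theorem. Both bound an exponential moment over all weights, so they must handle small and large weights separately. We need only one good weight vector per classifier. What we add is the observation that, after rescaling, the assumption supplies such a vector directly.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. A strongly simulatable color refinement algorithm $\zeta$ comes with a transformation $R^\zeta$ of graphs with node features. We use no property of this transformation.

**Definition 2.1 ($\zeta$-MPNN).** On input $G$, a $\zeta$-MPNN starts from the node features $x_v^{(0)}=x_v$ of $R^\zeta(G)$ and computes

$$x_v^{(t)}=f^{(t)}\Big(x_v^{(t-1)},\ \sum_{u\in\mathcal N(v)}g^{(t)}\big(x_u^{(t-1)}\big)\Big),\qquad t=1,\dots,T.$$

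It pools the vectors $x_v^{(T)}$ by their sum or mean and applies a classifier with $K\ge2$ outputs. The classifier and the maps $f^{(t)},g^{(t)}$ are MLPs, built from weight matrices and positively homogeneous $a$-Lipschitz activations, where $a\ge1$.

We cover both poolings because Maskey et al. use the sum in their Theorem 3.4 and the mean in their Lemma E.4.

Fix an architecture with maximum hidden dimension $b$. List all its weight matrices as $w=(W_1,\dots,W_D)\in\mathbb R^p$, with $W_D$ the last matrix of the classifier. Let $|w|$ be the Euclidean norm on $\mathbb R^p$ and $h_w$ the network with weights $w$.

The next definition plays no role in the main proof.

**Definition 2.2 (Tree Mover's Distance).** A *blank* node has feature $0$ and no neighbors. For a cost $\rho$, let $\mathrm{OT}_\rho(X,Y)$ be the least total cost of a perfect matching between the node sets $X$ and $Y$, after the smaller is padded with blanks. Put

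$$\mathrm{TD}^1(u,v)=\|x_u-x_v\|,\qquad \mathrm{TD}^{t+1}(u,v)=\|x_u-x_v\|+\mathrm{OT}_{\mathrm{TD}^t}(\mathcal N(u),\mathcal N(v)).$$

Then $\zeta\text{-TMD}^t(G,H)$ is $\mathrm{OT}_{\mathrm{TD}^t}$ between the node sets of $R^\zeta(G)$ and $R^\zeta(H)$.

We use Hoeffding's (1963) inequality in the following form. If $\bar X$ is the average of $N$ independent $[0,1]$-valued random variables and $\varepsilon>0$, then each of the events $\bar X-\mathbb E\bar X>\varepsilon$ and $\mathbb E\bar X-\bar X>\varepsilon$ has probability at most $e^{-2N\varepsilon^2}$.

## 3 The Generalization Bound

### 3.1 Problem Setup and Assumptions

The setting is that of Maskey et al. (2026, Section 4.1 and Appendix D). The finite sets $\mathcal G_{\rm tr}$ and $\mathcal G_{\rm te}$ of training and test graphs are fixed, and $N=|\mathcal G_{\rm tr}|$. Their transformed graphs have degrees at most $d$ and features of norm at most $B$. For mean pooling put $\nu=1$. For sum pooling let $\nu$ bound the number of nodes of these graphs.

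Labels are drawn independently with $\Pr(y_G=k)=\eta_k(G)$, where each $\eta_k$ is $c$-Lipschitz with respect to $\zeta\text{-TMD}^{T+1}$. As in the original, a single constant $C>0$ bounds both $c$ and the weights. The hypothesis space is

$$\mathcal H_\zeta=\{h_w:\ \max_i\|W_i\|\le C\}.$$

The *margin* of $h$ at $(G,k)$ is $h(G)[k]-\max_{j\ne k}h(G)[j]$. It changes by at most $2\varepsilon$ when $h(G)$ moves by at most $\varepsilon$. The loss $\widehat{\mathcal L}^\gamma_{\rm tr}(h)$ is the fraction of training graphs whose margin at $(G,y_G)$ is at most $\gamma$, and $\mathcal L^\gamma_{\rm tr}(h)$ is its expectation over the labels. Test losses are defined in the same way.

The train–test distance is denoted by $\xi$. In the main text of Maskey et al. it is the largest $\zeta\text{-TMD}^{T+1}$ from a test graph to its nearest training graph. In their Appendix D and their proof it bounds the distance of every train–test pair. Theorem 3.2 holds under either definition.

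Fix $\gamma>0$ and $0<\alpha<1/4$. For $\xi>0$ put

$$\tau=\Big(\frac{\gamma}{8\xi}\Big)^{1/D},\qquad \sigma^2=\frac{\tau^2}{2b\,(N^\alpha+\ln(2bD))},\qquad P=\mathcal N(0,\sigma^2I_p).$$

**Assumption 3.1 (Concentrated expected loss difference).**

$$\Pr_{w\sim P}\Big(\mathcal L^{\gamma/4}_{\rm te}(h_w)-\mathcal L^{\gamma/2}_{\rm tr}(h_w)>N^{-\alpha}+cK\xi\ \Big|\ \max_i\|W_i\|>\tau\Big)\le e^{-N^{2\alpha}}.$$

This is Assumption D.1 of Maskey et al., at the variance for which their proof invokes it. It presupposes $\xi>0$. The case $\xi=0$ is treated in Proposition 4.1.

### 3.2 Main Result

Theorem 4.1 of Maskey et al. bounds $\mathcal L^0_{\rm te}(h_w)-\widehat{\mathcal L}^\gamma_{\rm tr}(h_w)$ by $O(\Delta(w))$, where

$$\Delta(w)=\frac{b\sum_i\|W_i\|^2}{N^{2\alpha}(\gamma/8)^{2/D}}\,\xi^{2/D}+\frac{b^2\ell}{N^{2\alpha}\gamma^{1/D}\delta}+CK\xi,\qquad \ell=\ln\big(2bDC(2dB)^{1/D}\big).$$

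Here $\ell>0$ is understood, as it must be for the bound to make sense as $\delta\to0$. The formal version of the theorem, their Theorem E.6, requires $N$ to be large enough. The threshold in its proof depends on the other parameters, including $\xi$.

**Theorem 3.2.** *There is an $N_0$, depending only on the architecture and on $B,d,\nu,C,\gamma,\alpha,\xi$, with the following property. Let $N\ge N_0$ and $\delta\in(0,1)$, and let Assumption 3.1 hold. Then, with probability at least $1-\delta$ over the training labels, all $h_w\in\mathcal H_\zeta$ satisfy*

$$\mathcal L^0_{\rm te}(h_w)-\widehat{\mathcal L}^\gamma_{\rm tr}(h_w)\ \le\ cK\xi+\frac{2}{N^{\alpha}}+\sqrt{\frac{\ln(1/\delta)}{2N}}\ \le\ 3\,\Delta(w).\tag{1}$$

This is the original theorem with implied constant $3$. The proof is in Appendix A, where conditions (2)–(4) specify $N_0$. It also covers the variants of the statement found in the original paper:

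- **Frobenius norms.** Reading the matrix norms as Frobenius norms shrinks $\mathcal H_\zeta$ and enlarges $\Delta$. Of the conditioning event we use only that it contains $\{\|W_D\|>\tau\}$, which remains true.
- **Logarithmic dependence on $\delta$.** Theorem E.6 places $\gamma^{1/D}\delta$ inside the logarithm and adds a term $N^{2\alpha-1}$. For large $N$ this form follows from the first inequality in (1), because $\sqrt{\ln(1/\delta)/(2N)}\le N^{-2\alpha}\ln(1/\delta)+N^{2\alpha-1}$.
- **The exponent.** The $\alpha$ in $\Delta$ may be any number in $(0,1/4)$ and need not equal the one in Assumption 3.1. Only the second condition in (4) changes.

## 4 When Is the Training Set Large Enough?

Like the original threshold, our $N_0$ depends on $\xi$. Since $\xi$ may vary with the data, it is useful to remove this dependence.

**Proposition 4.1.** *Suppose that the pooling is the sum and that $\xi\ge0$ bounds the distance of every train–test pair. If $\xi>0$, let Assumption 3.1 hold. Then the bound by $3\Delta(w)$ in Theorem 3.2 holds with an $N_0$ that does not depend on $\xi$.*

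The next result shows that the provisos of Theorem 3.2 are not artifacts of our proof.

**Proposition 4.2.** *Fix $\kappa>0$, $\alpha\in(0,1/4)$ and $\delta=1/2$. In each of the following situations there are instances, with deterministic labels and arbitrarily large $N$, in which some $h_w\in\mathcal H_\zeta$ has $\mathcal L^0_{\rm te}(h_w)-\widehat{\mathcal L}^\gamma_{\rm tr}(h_w)>\kappa\Delta(w)$:*

*i) Assumption 3.1 holds, and $\gamma$ and $\xi$ shrink with $N$.*

*ii) All parameters other than $N$ are fixed, but Assumption 3.1 is not imposed.*

*iii) Assumption 3.1 holds, the pooling is the sum, and all parameters other than $N$ and $\nu$ are fixed.*

By i), the bound with an absolute constant is false without a threshold on $N$, so the proviso of Theorem E.6 must be read into Theorem 4.1. By ii), the concentration assumption cannot be omitted. By iii), the threshold for sum pooling must depend on the size of the graphs. Both propositions are proved in Appendix B.

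## 5 Conclusion

The bound of Maskey et al. follows from the fact that two sets of small Gaussian measure cannot cover a ball. Its proof requires no PAC-Bayes theorem, matrix concentration or covering argument.

**Limitations.** The threshold $N_0$ can be very large. Moreover, the proof of Theorem 3.2 uses neither the definition of the Tree Mover's Distance nor the Lipschitz continuity of the $\eta_k$. The structural term is thus inherited from Assumption 3.1, and the theorem is informative only where that assumption can be justified.

**Future work.** It would be useful to find conditions on the graphs that imply Assumption 3.1 and can be checked on data.

## Appendix A: Proof of Theorem 3.2

Set

$$\beta=1+C+3\tau,\qquad M=\nu B(1+d)^T(a\beta)^D,\qquad r=\min\Big\{\tau,\frac{\gamma}{8DM}\Big\}.$$

These constants do not depend on $N$. Since $\sigma^{-2}=\Theta(N^\alpha)$ and $2\alpha<1/2$, we can choose $N_0$ so that all $N\ge N_0$ satisfy

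$$2p\sigma^2\le r^2,\tag{2}$$

$$\frac{p\beta^2}{2\sigma^2}+\ln4<N^{2\alpha},\tag{3}$$

$$N^{-\alpha}\le CK\xi\qquad\text{and}\qquad N^{-1/2}\le b^2\ell\,\gamma^{-1/D}N^{-2\alpha}.\tag{4}$$

The second inequality in (1) follows from (4), $c\le C$ and $\sqrt{\ln(1/\delta)}\le1/\delta$. We prove the first.

**Step 1: Nearby weights give nearby scores.** We claim that if all matrices of $w$ and $w'$ have norm at most $\beta$, then

$$\|h_w(G)-h_{w'}(G)\|\le DM\,|w-w'|\qquad\text{for all }G\in\mathcal G_{\rm tr}\cup\mathcal G_{\rm te}.\tag{5}$$

View the forward pass as a chain of maps acting on families of vectors, where a family is normed by its longest member. The input has norm at most $B$, and every map fixes $0$. Each $W_i$ occurs in exactly one map. That map applies $W_i$, and possibly an activation, to some of the vectors and carries along any vectors needed later, so it is $a\beta$-Lipschitz. The remaining maps are the $T$ aggregations, each $(1+d)$-Lipschitz, and the pooling, which is $\nu$-Lipschitz. Replacing $W_i$ by $W_i'$ changes the output of its map by at most $a\|W_i-W_i'\|$ times the norm of that map's input. It therefore changes the final output by at most $M\|W_i-W_i'\|\le M|w-w'|$. Replacing the $D$ matrices one at a time gives (5).

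**Step 2: Two exceptional sets are small.** Put

$$\varepsilon=\sqrt{\frac{N^{2\alpha}+\ln(1/\delta)}{2N}}\ \le\ N^{-\alpha}+\sqrt{\frac{\ln(1/\delta)}{2N}},$$

where the inequality uses $\alpha<1/4$. Define

$$\begin{aligned}
\mathcal A&=\big\{w\in\mathbb R^p:\ \|W_D\|>\tau\ \text{ and }\ \mathcal L^{\gamma/4}_{\rm te}(h_w)>\mathcal L^{\gamma/2}_{\rm tr}(h_w)+N^{-\alpha}+cK\xi\big\},\\
\mathcal B&=\big\{w\in\mathbb R^p:\ \mathcal L^{\gamma/2}_{\rm tr}(h_w)>\widehat{\mathcal L}^{\gamma/2}_{\rm tr}(h_w)+\varepsilon\big\}.
\end{aligned}$$

Assumption 3.1 gives $P(\mathcal A)\le e^{-N^{2\alpha}}$. The set $\mathcal B$ depends on the training labels $y$. For each fixed $w$, Hoeffding's inequality gives $\Pr_y(w\in\mathcal B)\le\delta e^{-N^{2\alpha}}$. Integrating over $w$ yields $\mathbb E_yP(\mathcal B)\le\delta e^{-N^{2\alpha}}$. By Markov's inequality, with probability at least $1-\delta$,

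$$P(\mathcal A\cup\mathcal B)\le2e^{-N^{2\alpha}}.\tag{6}$$

Fix labels for which (6) holds. The rest of the proof is deterministic.

**Step 3: Every classifier has a good neighbor.** Let $h_w\in\mathcal H_\zeta$. If $W_D=0$, then $\widehat{\mathcal L}^\gamma_{\rm tr}(h_w)=1$ and there is nothing to prove. Otherwise multiply $W_D$ by $\max\{1,2\tau/\|W_D\|\}$. All margins are multiplied by this factor, so $\mathcal L^0_{\rm te}$ is unchanged and $\widehat{\mathcal L}^\gamma_{\rm tr}$ does not increase. It thus suffices to treat the rescaled weights, which we again call $w$. They satisfy

$$\|W_D\|\ge2\tau,\qquad \max_i\|W_i\|\le\beta-\tau,\qquad |w|^2\le p\beta^2.$$

Let $U=\{z\in\mathbb R^p:|z|<r\}$. Markov's inequality and (2) give $P(U)\ge1-p\sigma^2/r^2\ge1/2$. Using the symmetry $U=-U$ and then (3), we get

$$P(w+U)=e^{-|w|^2/(2\sigma^2)}\int_U\cosh\Big(\frac{\langle w,z\rangle}{\sigma^2}\Big)\,dP(z)\ \ge\ \tfrac12\,e^{-p\beta^2/(2\sigma^2)}\ >\ 2e^{-N^{2\alpha}}.$$

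By (6), some $w'\in w+U$ lies in neither $\mathcal A$ nor $\mathcal B$.

**Step 4: Comparing the losses.** Since $|w-w'|<r\le\tau$, we have $\|W_D'\|>\tau$ and $\max_i\|W_i'\|\le\beta$. By (5), the scores of $h_w$ and $h_{w'}$ differ by at most $\gamma/8$ on every training and test graph, so their margins differ by at most $\gamma/4$. Hence

$$\begin{aligned}
\mathcal L^0_{\rm te}(h_w)&\le\mathcal L^{\gamma/4}_{\rm te}(h_{w'})\\
&\le\mathcal L^{\gamma/2}_{\rm tr}(h_{w'})+N^{-\alpha}+cK\xi&&(w'\notin\mathcal A,\ \|W_D'\|>\tau)\\
&\le\widehat{\mathcal L}^{\gamma/2}_{\rm tr}(h_{w'})+\varepsilon+N^{-\alpha}+cK\xi&&(w'\notin\mathcal B)\\
&\le\widehat{\mathcal L}^{\gamma}_{\rm tr}(h_w)+\varepsilon+N^{-\alpha}+cK\xi.
\end{aligned}$$

The bound on $\varepsilon$ from Step 2 now gives (1). ∎

## Appendix B: Proofs of the Results in Section 4

### B.1 Proof of Proposition 4.1

**Step 1: Lipschitz continuity in the graph.** We reprove an estimate of the kind given by Chuang and Jegelka (2022) and Maskey et al. (2026, Theorem 3.4). Every MLP in a network $h\in\mathcal H_\zeta$ is $L$-Lipschitz for $L=\max\{1,aC\}^D$. We claim that

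$$\|x_u^{(t)}-x_v^{(t)}\|\le(2L^2)^t\,\mathrm{TD}^{t+1}(u,v)$$

for all nodes $u,v$, including blanks, whose states and messages are always $0$. The case $t=0$ is the definition. For $t\ge1$, match the neighbors of $u$ and $v$ optimally for $\mathrm{TD}^t$. The induction hypothesis gives

$$\|x_u^{(t)}-x_v^{(t)}\|\le L(2L^2)^{t-1}\Big(\mathrm{TD}^t(u,v)+L\cdot\mathrm{OT}_{\mathrm{TD}^t}(\mathcal N(u),\mathcal N(v))\Big).$$

The transport cost is at most $\mathrm{TD}^{t+1}(u,v)$ by Definition 2.2, and induction on that definition shows $\mathrm{TD}^t\le\mathrm{TD}^{t+1}$. This proves the claim. Summing over an optimal matching of the node sets and applying the classifier gives

$$\|h(G)-h(H)\|\le\Lambda\cdot\zeta\text{-TMD}^{T+1}(G,H),\qquad\Lambda=L(2L^2)^T.\tag{7}$$

**Step 2: Small distances.** Suppose that $\xi\le\gamma/(2\Lambda)$. Let $\hat q_k$ be the fraction of training labels equal to $k$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,

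$$\hat q_k\le\mathbb E\hat q_k+\sqrt{\frac{\ln(K/\delta)}{2N}}\le\mathbb E\hat q_k+\frac{K}{\delta\sqrt N}\qquad\text{for all }k.$$

Let $h\in\mathcal H_\zeta$. We may assume that $\widehat{\mathcal L}^\gamma_{\rm tr}(h)<1$, so some training graph $H$ has margin greater than $\gamma$ at its label. For any such $H$, (7) shows that every test graph has positive margin at $y_H$. A graph has positive margin for at most one class, so all such $H$ share one label $k$. Therefore $1-\widehat{\mathcal L}^\gamma_{\rm tr}(h)\le\hat q_k$, whereas

$$1-\mathcal L^0_{\rm te}(h)=\frac1{|\mathcal G_{\rm te}|}\sum_{G\in\mathcal G_{\rm te}}\eta_k(G)\ \ge\ \mathbb E\hat q_k-c\xi.$$

The gap is thus at most $c\xi+K/(\delta\sqrt N)$. This is at most $\Delta(w)$ once $KN^{-1/2}\le b^2\ell\gamma^{-1/D}N^{-2\alpha}$, a condition that does not involve $\xi$.

**Step 3: The remaining distances.** If $CK\xi\ge1$, then $\Delta(w)\ge1$ and the bound is trivial. All remaining values of $\xi$ lie in $[\gamma/(2\Lambda),\,1/(CK)]$. On this interval $\xi,\tau,\beta$ and $r$ are bounded above and away from $0$. One threshold therefore ensures (2)–(4) for all these values, and Appendix A applies. ∎

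### B.2 Proof of Proposition 4.2

Let $R^\zeta$ be the identity, $T=1$ and $K=2$, and use sum pooling. Let $g^{(1)}$, $f^{(1)}$ and the classifier be linear maps of sizes $1\times2$, $1\times3$ and $2\times1$. Take $b=D=3$ and $B=C=d=1$. Give every graph the label $1$, so that $c=0$.

Let $G_x$ be a single edge whose two nodes have feature $(x,0)$. The distance between $G_x$ and $G_{x'}$ is $4|x-x'|$. For a parameter $0<s\le1/2$, the training set consists of $N$ distinct graphs $G_x$ with $x\in[s,2s]$. Put $\gamma=s$. Test graphs will have $x\in[-s,2s]$, so $\xi=12s$ bounds all train–test distances.

Let $w^*$ consist of the matrices $0$, $(1,0,0)$ and $(1,0)^\top$. Then $h_{w^*}\in\mathcal H_\zeta$ and $h_{w^*}(G_x)=(2x,0)$. This network has $\widehat{\mathcal L}^\gamma_{\rm tr}=0$ and misclassifies $G_{-s}$. Moreover,

$$\Delta(w^*)=24s+O\big(N^{-2\alpha}s^{-1/3}\big),\tag{8}$$

with an absolute implied constant.

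**i)** Let the test set consist of $G_{-s}$ and $\lceil N^\alpha\rceil-1$ graphs $G_x$ with $x\in[s,2s]$. For any $w$, the margin of $h_w$ at $(G_x,1)$ has the form $\mu(w)x$. If $\mathcal L^{\gamma/2}_{\rm tr}(h_w)<1$, then $2s\mu(w)>\gamma/2$. Every test graph other than $G_{-s}$ then has margin greater than $\gamma/4$, so $\mathcal L^{\gamma/4}_{\rm te}(h_w)\le N^{-\alpha}$. The event in Assumption 3.1 is therefore empty, and the assumption holds for every variance.

The gap of $h_{w^*}$ is $1/\lceil N^\alpha\rceil\ge N^{-\alpha}/2$. For $s=N^{-2\alpha}$, (8) gives $\Delta(w^*)=O(N^{-4\alpha/3})=o(N^{-\alpha})$. The same argument works for the nearest-neighbor definition of $\xi$, which gives a value in $[8s,12s]$.

**ii)** Let the test set be $\{G_{-s}\}$, with $s$ fixed and $24\kappa s<1/2$. The gap of $h_{w^*}$ is $1$, while $\kappa\Delta(w^*)<1$ for large $N$ by (8).

**iii)** Start from ii), fix $N$, and add to every graph $n$ disjoint edges whose nodes have feature $(0,1)$. Distances do not increase, since the new nodes can be matched to one another. The outputs of $h_{w^*}$ and the value $\Delta(w^*)$ are unchanged.

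The margin of a general $h_w$ becomes $\mu(w)x+\mu'(w)n$, where $\mu'$ is a nonzero polynomial in $w$. Thus $\mu'(w)\ne0$ for $P$-almost every $w$. For each such $w$ and all large $n$, the two losses in Assumption 3.1 are both $0$ or both $1$. By dominated convergence, the conditional probability in the assumption tends to $0$ as $n\to\infty$. The assumption therefore holds for large $n$, and the gap is still $1$. ∎
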